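# Basis Function Adaptation in Optimal Stopping: Worst-Case Derivative Errors Have Exponent of Order $\sqrt{1-\alpha}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient methods for basis adaptation require the derivative of a temporal differences (TD) solution with respect to a basis parameter. For optimal stopping, Yu and Bertsekas compute this derivative from an approximate solution or from a smoothed Bellman equation. We show how far the accuracy of these methods can be guaranteed. The setting is TD(0) with invariant projection weights, discount factor $\alpha$, bounded costs, and a projection with two bounded derivatives in a scalar parameter. An approximation of size $\epsilon$ causes a derivative error whose root mean square over the parameter is, in the worst case, $\epsilon^{\Theta(\sqrt{1-\alpha})}$ as $\alpha\to1$. The upper bound is independent of the numbers of states and basis functions. The lower bound, for $\alpha>0.99$, uses only $O(\log(1/\epsilon))$ states, and it yields a sample size bound for every estimator based on noisy costs. For every $\alpha$, we also determine the worst-case mean-square Hölder exponent of the derivative within a factor $\sqrt{1+\alpha}$.**

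## I. Overview

We consider an optimal stopping problem on an irreducible $n$-state Markov chain with transition matrix $P$, invariant distribution $\xi$, and discount factor $\alpha\in(0,1)$. With one-stage costs $g$ and stopping costs $c$, the Bellman mapping is
$$T(x)=g+\alpha Pf(x),\qquad f(x)=\min\{c,x\}.$$
Let $\Phi(\theta)$ be an $n\times s$ matrix of basis functions depending on a scalar $\theta$. Let $\Pi(\theta)$ be the projection on its range $S_\theta$ in the $\xi$-weighted Euclidean norm $\|\cdot\|$. TD(0) computes the solution $x^*(\theta)=\Phi(\theta)r^*(\theta)$ of
$$x=\Pi(\theta)T(x).\tag{1}$$

To tune $\theta$ by a gradient method one needs $\dot x^*$, where a dot denotes differentiation in $\theta$. In practice $\dot x^*$ is obtained from an inexact solution of (1), from a smoothed version of $T$, or from inexact costs. An approximation of size $\epsilon$ of any of these kinds changes $x^*$ by $O(\epsilon)$. We ask how much it changes $\dot x^*$.

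Near a *tie*, where $x_i^*(\theta)=c_i$ for some $i$, the derivative may jump. We therefore average the squared error over $\theta\in[-1,1]$. We call a problem *normalized* if $\Pi$ is twice continuously differentiable on $[-2,2]$ and
$$\|g\|\le1,\qquad\|c\|\le1,\qquad\|\dot\Pi\|\le1,\qquad\|\ddot\Pi\|\le1.$$
There is no restriction on $n$ or $s$. Our results involve three exponents:
$$\sigma_0=\frac{\arccos\alpha}{\pi},\qquad \sigma_1=\frac2\pi\arctan\sqrt{1-\alpha},\qquad \sigma_2=\log_2\frac{1+\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}.$$
As $\alpha\to1$, their ratios to $\sqrt{1-\alpha}$ tend to about $0.45$, $0.64$, and $2.89$. For normalized problems we prove the following.

- For each of the three approximations and every $0<\sigma<\sigma_0$, the root mean square error in $\dot x^*$ is $O(\epsilon^{\sigma/(1+\sigma)})$. The constant depends only on $\alpha$ and $\sigma$.
- If $\alpha>0.99$, each of these bounds fails for $\sigma>\sigma_2$, already on problems with $O(\log(1/\epsilon))$ states. On these problems, every estimator that learns $g$ from noisy samples needs $\Delta^{-\Omega(1/\sqrt{1-\alpha})}$ samples to reach a small accuracy $\Delta$.
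- The derivative is Hölder continuous in mean square, uniformly over problems, with every exponent below $\sigma_0$ and with no exponent above $\sigma_1$. Here $\sigma_1\le\sqrt{1+\alpha}\,\sigma_0$.

Gradient-based basis adaptation for TD is due to Menache, Mannor, and Shimkin [2]. The closest work to ours is its extension to optimal stopping by Yu and Bertsekas [1]. They show that their derivative estimates converge at each $\theta$ without ties, and they bound the effect of smoothing on $x^*$. They give no rate for the derivative. Later work treats feature search for policy evaluation [4], [5], and the nonsmooth Bellman residual for a fixed basis [6]. We know of no earlier upper or lower bound on the rates considered here.

Several ingredients come from other areas. Exponentially many kinks are known for Lasso paths [7], and our first example uses the repeated folding familiar from deep networks [8]. The difficulty is to fold, within a projected Bellman equation, while losing only a fraction $O(\sqrt{1-\alpha})$ of the slope each time. The ratio we achieve also appears in Nesterov's worst-case quadratic [9].

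For the upper bounds, it is known that $u\mapsto\min\{0,u\}$ is bounded on $L^2$ Sobolev spaces of order below $3/2$ [10], [11]. We need an explicit constant, which we derive from an identity used by Musina and Nazarov [12], Hardy's inequality [13], and an inversion argument like that of Loss and Sloane [14]. Our second example is a one-dimensional analogue of the singular solutions of elliptic equations in [15], where a similar arctangent exponent occurs.

Section II reviews the derivative equation and defines the three approximations. Section III gives the small example and the lower bounds. Section IV proves the upper bounds, and Section V gives the example with exponent $\sigma_1$.

## II. Review of Derivative Estimation: TD and Optimal Stopping

Write $H=1/(1-\alpha)$. Since $\|P\|\le1$, the mapping $\Pi(\theta)T$ is a contraction of modulus $\alpha$ [3]. Hence $x^*$ is well defined and Lipschitz in $\theta$.

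Let $D(y)$ be the diagonal matrix whose $i$th entry is $1$ if $y_i<c_i$ and $0$ otherwise. At almost every $\theta$, both $x^*$ and $f(x^*)$ are differentiable. The derivative of $f(x^*)$ is then $D(x^*)\dot x^*$, because at a tie $f_i(x_i^*)$ is at its maximum. Thus, as in [1, Eq. (22)],
$$\dot x^*=\dot\Pi\,T(x^*)+\alpha\Pi PD(x^*)\dot x^*\quad\text{a.e.}\tag{2}$$

We study three approximations $v(\theta)$ of $\dot x^*(\theta)$, each of size $\epsilon$.

**(a) Inexact solution.** Given a measurable $y(\theta)$ with $\|y(\theta)-x^*(\theta)\|\le\epsilon$, let $v$ solve
$$v=\dot\Pi\,T(y)+\alpha\Pi PD(y)v.$$
This models the use of the current TD iterate in place of $x^*$ in [1, Example 5].

**(b) Smoothing.** Following [1, Sec. III-C], replace each $f_i$ by the concave function
$$f_{\epsilon,i}(a)=\min\{c_i,a\}-\epsilon\, e^{-|a-c_i|/(2\epsilon)},$$
whose slope lies in $(0,1)$. Let $T_\epsilon$ and $x_\epsilon^*$ be the resulting mapping and solution, and let $v=\dot x_\epsilon^*$. By [1, Eq. (34)], $\|x_\epsilon^*-x^*\|\le\alpha H\epsilon$.

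**(c) Inexact costs.** Replace $g$ by $\tilde g$ with $\|\tilde g-g\|\le\epsilon$. Let $\tilde T$ and $\tilde x$ be the resulting mapping and solution, and let $v$ be the derivative of $\tilde x$. By contraction, $\|\tilde x-x^*\|\le H\epsilon$.

We measure the error of $v$ and the continuity of $\dot x^*$ by
$$\operatorname{err}(v)^2=\int_{-1}^1\|v-\dot x^*\|^2d\theta,\qquad W(h)^2=\int_{-1}^{1-h}\|\dot x^*(\theta+h)-\dot x^*(\theta)\|^2d\theta.$$

## III. A Case of Many Ties: Lower Bounds with Few States

### A. A Star-Shaped Chain

Both of our examples use the following chain. Fix $\beta\in(0,\alpha)$ and set
$$b=\sqrt{1-\beta},\qquad\eta=1-\beta/\alpha.$$
There is a central state $0$, and there are $N$ outer states. Every state stays in place with probability $1-\eta$. Otherwise an outer state moves to $0$, and state $0$ moves to a uniformly chosen outer state. The chain is irreducible, aperiodic, and reversible, with $\xi_0=1/2$ and $\xi_i=1/(2N)$ for $i\ne0$.

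We take $g_0=0$ and $c_0=1$, and let all basis functions vanish at state $0$. Denote the $i$th row of $\Phi$ by $\phi(i)'$. Then $x=\Phi r$ solves (1) if and only if
$$\sum_{i\ne0}\phi(i)\,\psi_i\big(\phi(i)'r\big)=0,\qquad\psi_i(a)=a-\beta f_i(a)-g_i.\tag{3}$$
The smoothed equation has the same form, with
$$\psi_i(a)=a-\beta f_{\epsilon,i}(a)-g_i+\alpha\eta\epsilon\, e^{-1/(2\epsilon)}.\tag{4}$$
In both cases every $\psi_i$ is convex and strictly increasing.

### B. Exponentially Many Nondifferentiable Points

**Example 1.** Let $0.99\le\beta<\alpha$, so that $b\le0.1$, and let $L\ge2$. Put
$$\rho=\frac{1-b}{1+b},\qquad\delta_k=(\rho/2)^k.$$
There are $L+1$ basis functions and $N=2L+3$ outer states. With $e_0,\dots,e_L$ the unit vectors of $\Re^{L+1}$, the data are:

| state $i$ | $\phi(i)$ | $c_i$ | $g_i$ |
|---|---|---|---|
| $(k,\pm)$, $0\le k<L$ | $\pm e_k-e_{k+1}$ | $\delta_{k+1}$ | $(b+b^2)\delta_{k+1}$ |
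| $A_1$ | $(\theta/4)\,e_0$ | $1$ | $4(2b+b^2)$ |
| $A_2$ | $\sqrt{1-\theta^2/16}\;e_0$ | $1$ | $0$ |
| $A_3$ | $\sqrt{2b}\;e_L$ | $-1$ | $\beta$ |

All costs and all entries of $\Phi$ lie in $[-1,1]$. The columns $\Phi_0,\dots,\Phi_L$ are orthogonal, with $\|\Phi_k\|^2\ge1/N$. Only $\Phi_0$ depends on $\theta$, and $\dot\Phi_0$ is supported on $\{A_1,A_2\}$.

The nonzero part of $\Phi_0$, scaled to unit Euclidean length, is $(\theta/4,\sqrt{1-\theta^2/16},1,-1)/\sqrt3$. On $[-2,2]$ its first two derivatives have length less than $0.2$. So $\|\dot\Pi\|\le0.4$ and $\|\ddot\Pi\|\le0.48$, and the problem is normalized. □

Define functions on $[-1,1]$ by
$$z_0(\theta)=\theta,\qquad z_{k+1}(\theta)=\rho|z_k(\theta)|-\delta_{k+1}.$$
By induction, $z_k$ runs linearly between $-\delta_k$ and $\delta_k$ on each of $2^k$ equal subintervals, with slopes alternating between $\rho^k$ and $-\rho^k$.

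**Proposition 1.** *In Example 1, $r^*(\theta)=(z_0(\theta),\dots,z_L(\theta))$ for $|\theta|\le1$. Thus $x^*$ has $2^L-1$ nondifferentiable points in $(-1,1)$, and at each of them $\dot r_L^*$ jumps by $2\rho^L$. There are no ties at the other points of $(-1,1)$.*

*Proof:* We verify (3) for $x=\Phi z$. At state $i=(k,\pm)$,
$$x_i-c_i=\pm z_k-\rho|z_k|,$$
which has the sign of $\pm z_k$. Since $\beta(1+\rho)/2=1-b$,
$$\beta\min\{0,x_i-c_i\}=(1-b)(\pm z_k-|z_k|).$$
Using also $1-b-\rho=b\rho$, we obtain
$$\psi_i(x_i)=b^2c_i\pm bz_k+b\rho|z_k|-g_i=b(\pm z_k+z_{k+1}).$$
The two states $(k,\pm)$ therefore contribute $2b(z_ke_k-z_{k+1}e_{k+1})$ to (3). The sum over $k$ telescopes to $2b(z_0e_0-z_Le_L)$.

At $A_1$ and $A_2$ we have $x_i<c_i$, so $\psi_i(x_i)=b^2x_i-g_i$. Together these states contribute
$$\big(b^2z_0-(2b+b^2)\theta\big)e_0=-2bz_0e_0.$$
At $A_3$ we have $x_i>c_i$, so $\psi_i(x_i)=x_i$, and the contribution is $2bz_Le_L$. The total is zero.

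A tie occurs exactly when $z_k=0$ for some $k<L$. These are the $2^L-1$ breakpoints of $z_L$. ■

### C. Consequences for Derivative Estimation

Let $E=\{\theta\in[-1,1]\mid z_{L-1}(\theta)<0\}$, which is half of the interval. Almost everywhere on $E$, the derivatives $\dot r_{L-1}^*$ and $\dot r_L^*$ have opposite signs and magnitude at least $\rho^L$. A very small perturbation removes the last fold and destroys this pattern.

**Proposition 2.** *In Example 1, let $\epsilon\ge\delta_{L-1}$. Then*
$$\|v(\theta)-\dot x^*(\theta)\|\ge\rho^L/\sqrt N\quad\text{for almost every }\theta\in E\tag{5}$$
*in case (a) for a suitable $y(\theta)\in S_\theta$, in case (b), and in case (c) for a suitable $\tilde g$.*

*Consequently, if $\alpha>0.99$ and $\sigma>\sigma_2$, then in none of the three cases does a bound $\operatorname{err}(v)\le C(\alpha,\sigma)\,\epsilon^{\sigma/(1+\sigma)}$ hold for all normalized problems and all $\epsilon\in(0,1]$.*

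*Proof:* We first treat (b) and (c). For (c), let $\tilde g$ be $g$ with its sign reversed at the two states $(L-2,\pm)$. Then $\|\tilde g-g\|\le0.22\,\delta_{L-1}\le\epsilon$.

In either perturbed problem, the states $(k,\pm)$ share one function, which we call $\psi_k$. Moreover $\psi_{L-2}(0)>0$. In case (c) this value is $(b+b^2)\delta_{L-1}$. In case (b), by (4), it is at least $\beta\epsilon e^{-1/2}-0.11\,\delta_{L-1}>0$.

Let $r(\theta)$ be the perturbed weight vector. The last two components of (3) read
$$\psi_{L-1}(r_{L-1}-r_L)-\psi_{L-1}(-r_{L-1}-r_L)=\sum_\pm\psi_{L-2}(\pm r_{L-2}-r_{L-1}),\tag{6}$$
$$\sqrt{2b}\,\psi_{A_3}\big(\sqrt{2b}\,r_L\big)-\sum_\pm\psi_{L-1}(\pm r_{L-1}-r_L)=0.\tag{7}$$
If $r_{L-1}\le0$, the left side of (6) is nonpositive. By convexity and monotonicity, its right side is then at least $2\psi_{L-2}(0)>0$. Hence $r_{L-1}>0$ for every $\theta$.

The left side of (7) does not involve $\theta$ explicitly. It is strictly increasing in $r_L$ and, by convexity, nonincreasing in $r_{L-1}>0$. So $r_L$ is a fixed nondecreasing function of $r_{L-1}$, and $\dot r_{L-1}\dot r_L\ge0$ almost everywhere. Almost everywhere on $E$ it follows that
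$$|\dot r_k-\dot r_k^*|\ge\rho^L\quad\text{for }k=L-1\text{ or }k=L.\tag{8}$$
For these $k$, the column $\Phi_k$ is orthogonal to $\dot\Phi_0$ and to the other columns. This gives (5).

For (a), let $y=\Phi r$, where $r$ equals $r^*$ except that $r_{L-1}=0$. Then $\|y-x^*\|\le\delta_{L-1}$. The two states $(L-1,\pm)$ have the same entry $d>0$ in the diagonal matrix $I-\beta D(y)$.

The range of $\dot\Pi$ lies in the span of $\Phi_0$ and $\dot\Phi_0$, so $v=\sum_kw_k\Phi_k+w'\dot\Phi_0$ for some scalars $w_k,w'$. Taking the inner product of the equation for $v$ with $\Phi_L$ gives $(2d+2b)w_L=0$. Thus $w_L=0$, whereas $|\dot r_L^*|=\rho^L$, and (5) follows.

Finally, let $\tau=\log_2(1/\rho)$ and $\epsilon=\delta_{L-1}$. Then (5) gives
$$\operatorname{err}(v)\ge\rho\,\epsilon^{\tau/(1+\tau)}/\sqrt{2L+3},\qquad L=O(\log(1/\epsilon)).$$
Choose $\beta$ close enough to $\alpha$ that $\tau<\sigma$, and let $L\to\infty$. ■

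The same example limits all estimators. Suppose an estimator knows $\alpha$, $P$, $c$, $\Phi$, and $\theta$, and learns $g$ from $M$ samples. For each sample it chooses a state $i$, possibly adaptively, and observes a fresh $\{-1,1\}$-valued cost with mean $g_i$.

**Proposition 3.** *In Example 1, let $M\le\delta_{L-1}^{-2}$ and let $\theta$ be uniform on $[-1,1]$. For every such estimator, one of the cost vectors $g,\tilde g$ makes its error in the derivative at least $\rho^L/(2\sqrt N)$ with probability at least $1/5$.*

*Proof:* We use the two-point method [16]. The sample laws differ only at two states, where their means are $\pm m$ with $m=(b+b^2)\delta_{L-1}\le0.11\,\delta_{L-1}$. One sample has relative entropy at most $m\ln\frac{1+m}{1-m}\le3m^2$. By the chain rule and Pinsker's inequality, the two laws of all observations are within total variation distance $\sqrt{3m^2M/2}<0.15$.

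For almost every $\theta\in E$, the two true derivatives are separated as in (5). The two failure probabilities at such a $\theta$ therefore sum to at least $0.85$. Averaging over $\theta$ and over the two problems gives at least $0.85/4>1/5$. ■

For instance, take $\alpha>\beta=0.9999$ and $L=50$. The problem has 104 states and 51 basis functions, and every $|\dot r_k^*|$ lies between $0.36$ and $1$. By (8), every smoothing parameter $\epsilon\ge10^{-15}$ misses one of the weight derivatives by at least $0.36$ on half of the interval. Proposition 3 applies with $M=10^{30}$. These errors occur at points without ties, where the estimates of [1, Prop. 1] do converge eventually.

## IV. The General Case: Bounds Independent of the Dimensions

We now show that an exponent of order $\sqrt{1-\alpha}$ can always be guaranteed. In this section $0<\sigma<1/2$ and $\nu=1+\sigma$, and $C$ denotes absolute constants.

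For a scalar or vector function $u$ on $\Re$ with Fourier transform $\hat u$, let
$$|u|_a^2=\frac1{2\pi}\int|\omega|^{2a}\|\hat u(\omega)\|^2d\omega,$$
and let $(\cdot,\cdot)_a$ be the associated inner product. Then $|u|_\nu=|\dot u|_\sigma$. We use the standard identity [17]
$$|u|_\sigma^2=\frac\kappa2\iint\frac{\|u(t)-u(y)\|^2}{|t-y|^{1+2\sigma}}\,dt\,dy,\qquad\kappa=\frac{\Gamma(1+2\sigma)\sin\pi\sigma}{\pi}\le\sigma.\tag{9}$$

### A. An Inequality for Truncation

Write $m(u)=\min\{0,u\}$, componentwise. The constant in the following lemma is $1+O(\sigma^2)$, and this is the source of the square root in our results.

**Lemma 1.** *If $u:\Re\to\Re$ is Lipschitz with compact support, then*
$$|m(u)|_\nu\le\frac{|u|_\nu}{\cos\pi\sigma}.$$

*Proof:* *Reduction.* We may assume $|u|_\nu<\infty$. We claim that $u$ is a limit, uniformly and in $|\cdot|_\nu$, of piecewise linear functions supported in a fixed interval.

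By mollification it is enough to consider smooth $u$. Let $e$ be the derivative of the error of linear interpolation with mesh $h$. It has size $O(h)$ and total variation $O(1)$, so
$$\int|e(t+y)-e(t)|^2dt=O(\min\{h|y|,h^2\}).$$
By (9), $|e|_\sigma\to0$, which proves the claim. By Fatou's lemma applied to Fourier transforms, it now suffices to treat piecewise linear $u$.

Write $u=u_+-u_-$ with $u_-=-m(u)$. Each of $u_\pm$ is a finite sum of nonnegative *bumps*, one for each interval on which it is positive. Each bump has transform $O(\omega^{-2})$, and hence finite seminorm. On such an interval $(t_0,t_1)$ define
$$d(t)=\frac{(t-t_0)(t_1-t)}{t_1-t_0}.$$
Put $p=\sigma+1/2$, so that $2\nu=2p+1$.

*Step 1: two bumps.* For distinct bumps $v$ and $w$,
$$(v,w)_\nu=\frac{\Gamma(2p+2)\sin\pi\sigma}{\pi}\iint\frac{v(t)w(y)}{|t-y|^{2p+2}}\,dt\,dy\ \ge0.\tag{10}$$
Indeed, if the supports are separated, (9) gives
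$$(v,w)_\nu=-\kappa\iint\dot v(t)\dot w(y)|t-y|^{-1-2\sigma}dt\,dy,$$
and we integrate by parts in each variable. If the supports touch, we translate them apart and pass to the limit, using monotone convergence on the right side of (10).

*Step 2: one bump.* We show that every bump $v$ satisfies
$$\int v^2d^{-2\nu}\le\frac{\pi}{\Gamma(p+1)^2}\,|v|_\nu^2.\tag{11}$$
By scaling, take its interval to be $(0,1)$. By shrinking the support, mollifying, and applying Fatou's lemma, we may assume $v\in C_c^\infty(0,1)$.

For complex $a$ with real part above $-1/2$, define
$$v_a(y)=(1+y)^{2a-1}v\Big(\frac y{1+y}\Big)\quad(y>0),\qquad Q_a(v)=\frac1{2\pi}\int|\omega|^{2a}\hat v(\omega)\hat v(-\omega)\,d\omega,$$
with $v_a(y)=0$ for $y\le0$. For real $a\in(-1/2,0)$, the Riesz potential formula makes $Q_a(v)$ a constant multiple of $\iint v(t)v(t')|t-t'|^{-1-2a}dt\,dt'$. The substitution $t=y/(1+y)$ then shows that $Q_a(v)=Q_a(v_a)$. Both sides are analytic in $a$, so $|v|_\nu=|v_\nu|_\nu$. The same substitution gives
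$$\int v^2d^{-2\nu}=\int_0^\infty v_\nu(y)^2y^{-2\nu}dy.$$

Let $G$ be the Riemann–Liouville derivative of $v_\nu$ of order $\nu$. It is supported in $(0,\infty)$, its $L^2$ norm is $|v_\nu|_\nu$, and
$$y^{-\nu}v_\nu(y)=\frac1{\Gamma(\nu)}\int_0^1(1-t)^{\nu-1}G(ty)\,dt.$$
By Minkowski's inequality, the $L^2$ norm of the left side is at most
$$\frac{|v|_\nu}{\Gamma(\nu)}\int_0^1(1-t)^{\nu-1}t^{-1/2}dt=\frac{\sqrt\pi}{\Gamma(p+1)}\,|v|_\nu.$$
This proves (11). Since the cross terms (10) are nonnegative, (11) holds also for $v=u_+$ and $v=u_-$.

*Step 3: summing the interactions.* Let $t$ lie in one of the intervals, and let $U$ be the union of the others. Then
$$\int_U\frac{d(y)^p}{|t-y|^{2p+2}}\,dy\le\frac{\Gamma(p+1)^2}{\Gamma(2p+2)}\,d(t)^{-p-1}.\tag{12}$$
To see this, scale the interval of $t$ to $(0,1)$. For $y\in U$, the value $d(y)$ is at most the distance from $y$ to $(0,1)$, and so at most $y(y-1)$. Extend the integral to all $y\notin(0,1)$ and substitute $y=z/(z-1)$. The result is
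$$\int_0^\infty\frac{z^p\,dz}{(t+(1-t)z)^{2p+2}},$$
which equals the right side of (12).

Now sum (10) over the bumps of $u_+$ and $u_-$. Apply the Cauchy–Schwarz inequality to the factors $u_+(t)\,(d(y)/d(t))^{p/2}$ and $u_-(y)\,(d(t)/d(y))^{p/2}$. By (12) and (11) the gamma factors cancel, leaving
$$(u_+,u_-)_\nu\le\sin(\pi\sigma)\,|u_+|_\nu|u_-|_\nu.$$
Therefore
$$|u|_\nu^2\ge|u_+|_\nu^2-2\sin(\pi\sigma)|u_+|_\nu|u_-|_\nu+|u_-|_\nu^2\ge\cos^2(\pi\sigma)\,|u_-|_\nu^2.\qquad■$$

Summing the squared inequalities with weights $\xi_i$ extends the lemma to vector functions.

### B. Continuity of the Derivative

For $0<\sigma<\sigma_0$ we have $\cos\pi\sigma>\alpha$, and we set
$$K=\frac{H^2}{\cos\pi\sigma-\alpha}.$$
Fix a smooth $\chi:\Re\to[0,1]$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$. Let $w=\chi\cdot(x^*-c)$.

**Proposition 4.** *For every normalized problem and $0<\sigma<\sigma_0$,*
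$$|w|_\nu+|m(w)|_\nu\le CK.\tag{13}$$
*In particular, $W(h)\le CKh^\sigma$ for $0<h\le1$.*

*Proof:* Extend $\Pi$ continuously by constants outside $[-2,2]$. Since $m$ is positively homogeneous, (1) gives
$$w=q+\alpha\Pi P\,m(w),\qquad q=\chi\cdot\big(\Pi(g+\alpha Pc)-c\big).$$
The functions $q$, $\dot q$, and $\ddot q$ are bounded by $C$.

Let $w^0=0$ and $w^{j+1}=q+\alpha\Pi Pm^j$, where $m^j=m(w^j)$. The iterates vanish off the support of $\chi$ and converge uniformly to $w$. Summing geometric series shows that they are bounded by $CH$ and have Lipschitz constant at most $CH^2$. Almost everywhere,
$$\dot w^{j+1}=\big[\dot q+\alpha\dot\Pi Pm^j\big]+\alpha\Pi P\dot m^j.$$

The bracket is supported in $[-2,2]$ and has Lipschitz constant at most $CH^2$. Since $|\cdot|_\sigma^2\le|\cdot|_0^2+|\cdot|_1^2$, its seminorm $|\cdot|_\sigma$ is at most $CH^2$. For the last term,
$$\|\Pi(t)P\dot m^j(t)-\Pi(y)P\dot m^j(y)\|\le\|\dot m^j(t)-\dot m^j(y)\|+\min\{|t-y|,2\}\,\|\dot m^j(y)\|.$$
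Also $\kappa\int\min\{t^2,4\}|t|^{-1-2\sigma}dt\le C$. So (9) and Lemma 1 yield
$$|w^{j+1}|_\nu\le CH^2+\alpha|m^j|_\nu\le CH^2+\frac{\alpha}{\cos\pi\sigma}|w^j|_\nu.$$
Thus $|w^j|_\nu\le CK\cos\pi\sigma$ for all $j$. Fatou's lemma gives the same bound for $w$, and Lemma 1 gives (13).

The bound on $W(h)$ follows from Plancherel's theorem and $|e^{\mathrm it}-1|\le2|t|^\sigma$. ■

### C. Error Bounds for the Three Approximations

**Proposition 5.** *For every normalized problem, $0<\sigma<\sigma_0$, and $0<\epsilon\le2$, each of the approximations (a), (b), (c) satisfies*
$$\operatorname{err}(v)\le CHK\,\epsilon^{\sigma/(1+\sigma)}.$$

*Proof:* For $h>0$ and $|\theta|<1$, define
$$B_h(\theta)=\big\|\max\{h|\dot w|-|w|,\,0\}\big\|,$$
with absolute values and the maximum taken componentwise. If $D(y)$ and $D(x^*)$ differ at state $i$, then $|w_i|\le|y_i-x_i^*|$. Hence, for every vector $y$,
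$$h\,\big\|(D(y)-D(x^*))\dot x^*\big\|\le\|y-x^*\|+B_h.\tag{14}$$

To bound $B_h$, let $R_hu(\theta)=u(\theta+h)-u(\theta)-h\dot u(\theta)$. In the identity
$$\max\{h|\dot w|-|w|,0\}=2m(w)-m(w+h\dot w)-m(w-h\dot w),$$
replace $w\pm h\dot w$ by $w(\theta\pm h)$. Since $m$ is nonexpansive,
$$B_h\le\sum_\pm\big(\|R_{\pm h}w\|+\|R_{\pm h}m(w)\|\big).$$
We have $|e^{\mathrm it}-1-\mathrm it|\le2|t|^\nu$. By Plancherel's theorem and (13), the $L^2$ norm of $B_h$ is at most $CKh^\nu$.

Next, in all three cases $v$ solves, almost everywhere, an equation
$$v=\dot\Pi\,u+\alpha\Pi P\,\mathbb E[D(Y)]\,v,$$
where $\|u-T(x^*)\|\le H\epsilon$ and $\mathbb E\|Y-x^*\|\le3H\epsilon$. The choices are:

- In case (a), $u=T(y)$ and $Y=y$.
- In case (b), $u=T_\epsilon(x_\epsilon^*)$ and $Y=x_\epsilon^*+\epsilon Z\mathbf 1$, where $Z$ has density $\frac14e^{-|z|/2}$. Here $\mathbb E|Z|=2$, and the slope of $f_{\epsilon,i}$ at $a$ is $\Pr(a+\epsilon Z<c_i)$.
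- In case (c), $u=\tilde T(\tilde x)$ and $Y=\tilde x$.

Subtracting (2), and using $\|\mathbb E[D(Y)]\|\le1$ and (14), we get
$$\|v-\dot x^*\|\le H\Big(H\epsilon+\frac{3H\epsilon+B_h}{h}\Big).$$
Take $L^2$ norms with $h=\epsilon^{1/(1+\sigma)}$. ■

At $\sigma=\sigma_0/2$ we have $K\le2H^3$. So an accuracy $\Delta\in(0,1)$ is reached with $\epsilon=(\Delta/(CH^4))^{O(\sqrt H)}$. Proposition 2 shows that the order $\sqrt H$ of this power cannot be reduced.

In the sampling model of Proposition 3, suppose $M\ge n$ samples are divided evenly among the states. The sample means have expected squared error at most $2n/M$. Case (c) and Jensen's inequality then give a root mean square derivative error $O\big((n/M)^{\sigma/(2+2\sigma)}\big)$. Thus the exponent in Proposition 3 also has the right order.

## V. A Case of Moving Cusps: Near Sharpness of the Hölder Exponent

If $n$ and $s$ may be large, we can come much closer to $\sigma_0$, for every $\alpha$. Note that
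$$\sigma_0=\frac2\pi\arctan\sqrt{\frac{1-\alpha}{1+\alpha}},$$
so concavity of the arctangent gives $\sigma_1\le\sqrt{1+\alpha}\,\sigma_0$. We first construct a solution with a continuum of states and then discretize it.

**Example 2.** Let $\sigma_1<\sigma<1/2$, and set
$$b=\tan(\pi\sigma/2),\qquad\beta=1-b^2\in(0,\alpha),\qquad p=\sigma+1/2.$$
Let $k(t)=t^pe^{-t}/\Gamma(p+1)$ for $t>0$ and $k(t)=0$ otherwise, so that $\hat k(\omega)=(1+\mathrm i\omega)^{-p-1}$. Write $\Psi(x)=x-\beta m(x)$, applied pointwise. Define
$$u(t)=bk(t)-k(-t),\qquad e(t)=\Psi(u(t))=bk(t)-b^2k(-t).$$
Then $|\hat u|\ge(1-b)|\hat k|$, and direct multiplication gives
$$\operatorname{Re}\big(\hat e\,\overline{\hat u}\big)=b|\hat k|^2\Big[2b-(1+b^2)\cos\big((2p+2)\arctan\omega\big)\Big].\tag{15}$$
Our choice of $b$ gives $\cos((p+1)\pi)=\sin\pi\sigma=2b/(1+b^2)$. So the bracket is $O(1/|\omega|)$ as $|\omega|\to\infty$.

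In the Hilbert space $\mathcal H=L^2(\Re;\Re^2)$, let $z(\theta)$ be the function $t\mapsto(u(t-\theta),u(\theta-t))$. Let $V$ be the closed subspace of functions whose transform is, at almost every frequency, a complex multiple of $(\hat u,\overline{\hat u})$. It is translation invariant and contains every $z(\theta)$. The projection $\Pi_V$ acts separately at each frequency.

Set $q(\theta)=\Pi_V\Psi(z(\theta))$, which is a translate of $q(0)$. By (15), the transform of $q(0)$ has length
$$\sqrt2\,\big|\operatorname{Re}(\hat e\,\overline{\hat u})\big|\big/|\hat u|=O\big((1+|\omega|)^{-p-2}\big).$$
Since $p>1/2$, the curve $q$ has two bounded continuous derivatives in $\mathcal H$.

For a constant $\mu>0$, define in $\mathcal H\oplus\Re$
$$S_\theta=\big\{(y,\mu\langle q(\theta),y\rangle)\mid y\in V\big\},\qquad x(\theta)=(z(\theta),\zeta),\qquad g=\big(0,\Psi(\zeta)+1/\mu\big),$$
where $\zeta=\mu\langle q(\theta),z(\theta)\rangle$. By translation invariance, $\zeta$ does not depend on $\theta$.

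We have $x(\theta)\in S_\theta$. Moreover $\Psi(x(\theta))-g=(\Psi(z(\theta)),-1/\mu)$ is orthogonal to $S_\theta$, by the definition of $q$. Hence, with $\Pi(\theta)$ the projection on $S_\theta$,
$$x(\theta)=\Pi(\theta)\big(g+\beta m(x(\theta))\big).\tag{16}$$
□

**Proposition 6.** *Let $\alpha\in(0,1)$ and $\sigma_1<\sigma<1/2$. There is a constant $c_*>0$ such that, for every $h\in(0,1/2]$, some normalized finite-state problem has $W(h)\ge c_*h^\sigma$.*

*Proof:* Choose finite-dimensional spaces $V_j\subset\mathcal H$ of step functions such that $\Pi_{V_j}\to\Pi_V$ strongly. To do so, approximate the first $j$ elements of an orthonormal basis of $V$ sufficiently closely by step functions.

Define $S_\theta^j$ as in Example 2, with $V_j$ in place of $V$ and with the same $q$. This is the orthogonal complement in $V_j\oplus\Re$ of the vector $a_j=(\mu\Pi_{V_j}q(\theta),-1)$. The projection on it is
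$$\Pi_j(\theta)=(\Pi_{V_j}\oplus1)-\frac{\langle a_j,\cdot\rangle\,a_j}{\|a_j\|^2},$$
which converges strongly to $\Pi(\theta)$. We have $\|a_j\|\ge1$, while $\dot a_j$ and $\ddot a_j$ are $O(\mu)$ uniformly in $j$ and $\theta$. Fix $\mu$ so small that $\|\dot\Pi_j\|\le1$ and $\|\ddot\Pi_j\|\le1$ for all $j$.

Let $x_j(\theta)$ solve (16) with $\Pi_j$ in place of $\Pi$. By contraction, at each $\theta$,
$$\|x_j-x\|\le\frac1{1-\beta}\big\|(\Pi_j-\Pi)(g+\beta m(x))\big\|\to0.$$

For each $j$, the equation involves only finitely many coordinates, say $N$: the values of the step functions on their cells, and the last coordinate. Multiplying these by suitable positive constants identifies them isometrically with the outer states of the chain in Section III-A. This scaling commutes with $m$. The equation thus becomes (3), with $c_i=0$ on the outer states.

Dividing $g$ by $\max\{1,\|g\|\}$ normalizes the problem and divides its solution by the same constant, which does not depend on $j$ or $h$. It therefore suffices to bound from below the modulus $W_j(h)$ of $x_j$.

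By the Cauchy–Schwarz inequality,
$$h^2W_j(h)^2\ge\int_{-1}^{1-2h}\|x_j(\theta+2h)-2x_j(\theta+h)+x_j(\theta)\|^2d\theta.$$
By Plancherel's theorem, the integrand converges at each $\theta$ to
$$\frac{16}\pi\int\sin^4(\omega h/2)\,|\hat u(\omega)|^2d\omega.$$
Restrict this integral to $\pi/(2h)\le\omega\le\pi/h$ and use $|\hat u|\ge(1-b)|\hat k|$. It is then seen to be at least a positive constant times $h^{2p+1}=h^{2+2\sigma}$. Fatou's lemma gives the claim for all sufficiently large $j$. ■

## VI. Discussion

In policy evaluation the matrix $D$ in (2) is replaced by the identity, and an $O(\epsilon)$ error in $x^*$ causes an $O(\epsilon)$ error in its derivative. Our results show what becomes of this property in optimal stopping. For normalized problems, a power law still holds on average over $\theta$, with no dependence on $n$ or $s$ and no assumption on the ties. Its worst-case exponent is only of order $\sqrt{1-\alpha}$. For vector parameters, the upper bounds apply along each line on which the problem is normalized.

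The lower bounds concern derivatives and do not say that smoothing selects a poor basis. Since $x_\epsilon^*$ is uniformly within $O(\epsilon)$ of $x^*$, a global minimizer of a Lipschitz objective of $x_\epsilon^*$ is nearly optimal for the original objective. However, the smoothed derivative need not resemble the original one unless $\epsilon$ is exponentially small in $\sqrt H$.

We have not determined the exact exponents. The best uniform Hölder exponent lies in $[\sigma_0,\sigma_1]$. For $\alpha>0.99$, the best exponent for each of the three approximations lies between $\sigma_0/(1+\sigma_0)$ and $\sigma_2/(1+\sigma_2)$. We also leave open whether the exponents improve when $s$ is fixed and only $n$ grows.
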